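# How Many Behavior Logs Do Item Embeddings Need? A Nearly Tight Law for the Interest Delay Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Click-through rate (CTR) models store an embedding for every item, so the number of labels they need grows with the catalog. A common remedy is to build the embeddings from unlabeled behavior logs. We determine how many logs this takes in the interest delay model of Zhou et al., with $H$ items and $K$ hidden interests that each last for $T$ clicks. We assume that labels depend on the items only through the interests. We also assume that the target's interest is independent of the history and is adequately represented in the logs. Interests may be rare, overlapping or unidentifiable.

For fixed $T\ge2$, fixed history length and small excess risk $\varepsilon$, we obtain two results. (i) For sufficiently large catalogs, $\tilde O(K^{T/(T-1)}H/\varepsilon^4)$ logs make the number of labels independent of $H$. (ii) Below a constant multiple of $K^{T/(T-1)}H/\varepsilon^4$ logs, every learner needs order $KH/\varepsilon^2$ labels in the worst case, as it would with no logs.

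The general upper bound uses exhaustive search, and needs $H$ exponential in $K$ up to logarithms in the exponent. For $T=2$, one semidefinite program computes the embedding, for every $H$ and with no logarithmic loss.

## 1 Introduction

A CTR model predicts whether a user will click a target item, given the items clicked before. Most such models look up an embedding of each item and pass the embeddings to a prediction network. The embedding table holds nearly all of the parameters, and it is a main source of overfitting [1, 2].

Zhou et al. [1] asked which quantities govern the generalization of these models. They introduced the *interest delay model*, in which a hidden interest persists for $T$ clicks. They bounded the generalization error by the radius of each interest's items in the embedding space. They then proposed res-embedding, which ties item embeddings together through a co-occurrence graph of the click histories.

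Their bound treats the embedding vectors as given. It therefore leaves open the premise of the method, that click histories can take over from labels the work of learning the embeddings. We ask when this is true, how many histories it takes, and what a longer delay contributes.

One might try to recover the interests first. In general this is impossible unless $T\ge 2K-1$ [3, 4]. Prediction turns out to need only $T\ge2$. **For large catalogs, the number of logs per item needed to make the label complexity independent of the catalog is $K^{T/(T-1)}/\varepsilon^4$, up to logarithmic factors.** This statement holds under Assumption 1 below, for small $\varepsilon$ and fixed history length. The exponent of $K$ is $2$ at $T=2$ and $3/2$ at $T=3$, and it tends to $1$ as the delay grows. At $T=1$, no number of logs suffices.

Our contributions are as follows.

- We prove the upper bound $\tilde O(K^{T/(T-1)}H/\varepsilon^4)$ for sufficiently large $H$. It needs no separation, spectral gap, anchor item or minimum frequency.
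- We prove a lower bound that matches it up to logarithms. It applies to all learners, including those trained end to end on logs and labels together.
- We show that a co-occurrence graph and one semidefinite program give an embedding from $O(K^2H/\varepsilon^4)$ logs, for every $H$. This is optimal up to constants at $T=2$.

Section 2 reviews related work. Section 3 states the model and the theorems, Section 4 gives the algorithms, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work

**Deep CTR model:** DIN [2] and many later models improve the network above the embeddings. Res-embedding [1] changes the embeddings themselves. Its analysis uses algorithmic robustness [5] and gives the rate $N^{-1/(d(M+1)+2)}$, for $N$ labels, $M$ clicks and fixed $d$-dimensional embeddings. We keep its behavior model and its loss, but we learn the embeddings and compete with the Bayes predictor.

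**Embedding learning:** The closest work is that of Rabani, Schulman and Swamy [4]. They recover a mixture of $K$ distributions from groups of $2K-1$ draws. Their first step estimates the span of the components from about $K^2H\log^6H/\varepsilon^4$ pairs, with further factors that depend on separation and on the smallest weight. Our Algorithm 1 takes the idea of estimating this span from them. Its use of Grothendieck's inequality on a sparse graph follows [6].

Low-rank co-occurrence matrices can be estimated from a number of pairs linear in $H$ [7, 8]. Those results concern the law of the logs and do not address labels. Our Algorithm 2 fits a class-based model of the kind introduced by Brown et al. [9], with a different criterion. Recent papers also study what co-occurrence and token-prediction embeddings preserve [10, 11].

**Generalization:** Two views of an example yield good features when they are independent given the label, or redundant about it [12, 13]. We assume neither. Ge et al. [14] obtain the rate $n^{-1/2}$ from $n$ unlabeled examples, under a condition that converts accuracy on the unlabeled law linearly into accuracy on the labeled law. Our model satisfies no such condition uniformly, and the worst-case exponent is $1/4$. To our knowledge, the exponent $T/(T-1)$ is new in both the upper and the lower bound.

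## 3 Theoretical Analysis

### 3.1 Notation

| Expression | Meaning |
|---|---|
| $H$, $K$ | Numbers of items and interests |
| $T$, $p$, $M=Tp$ | Clicks per period, number of periods, history length |
| $S$ | Bound on the number of possible interest sequences |
| $\mu_z$ | Item distribution of interest $z$ |
| $\pi$, $\rho$ | Interest frequencies in histories and in targets |
| $B$, $M_*=M+\sqrt B$ | Coverage constant and effective length |
| $n$, $N$ | Numbers of logs and labeled samples |

**Data and model:** A *log* is a history $(x_1,\dots,x_M)\in[H]^M$. A *labeled sample* also contains a target $x_0\in[H]$ and a label $y\in\{0,1\}$. A predictor is a function $f:[H]^{M+1}\to[0,1]$.

**Excess risk:** As in [1], the risk is $L(f)=\mathbb E|f(x)-y|$. The excess risk is $\mathcal E(f)=L(f)-\inf_gL(g)$, where the infimum is over all predictors.

Throughout, $K\ge2$ and $0<\varepsilon\le1/2$, and $C$ denotes a sufficiently large absolute constant.

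### 3.2 User Behavior Modeling: Interest Delay Model

**Assumption 1.** All logs and labeled samples are independent and are generated as follows.

1. The interests $(z_1,\dots,z_p)\in[K]^p$ have an arbitrary law supported on at most $S$ sequences. Put $\pi_z=\frac1p\sum_i\Pr(z_i=z)$.
2. The target interest $z_0$ is drawn independently from a law $\rho$ with $\rho_z\le B\pi_z$ for all $z$.
3. Given the interests, the items are independent, with $x_t\sim\mu_{z(t)}$ and $z(t)=z_{\lceil t/T\rceil}$ for $0\le t\le M$.
4. Given the interests, $y$ is independent of the items. Its conditional law is arbitrary.

This is the model of [1] with two conditions added: the coverage bound in item 2, and item 4. They say that the logs contain the interests that matter and that interests drive the label. The learner knows only $H,K,T,p,S,B$ and $\varepsilon$.

### 3.3 Analysis of Sample Complexity on the Interest Delay Model

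Our learners first compute a $d$-dimensional embedding from the logs alone. They then fit a prediction head using
$$N\ \ge\ N_0(d):=C\,\frac{K(S+d)\log(M+2)+pS\log K}{\varepsilon^2}$$
labeled samples. The first theorem uses only pairs of clicks.

**Theorem 1.** *Let Assumption 1 hold with $T\ge2$, and let $n\ge CM_*^4K^2H/\varepsilon^4$. Algorithm 1 computes in polynomial time an embedding of dimension at most $d=\lceil64M_*^2K^2/\varepsilon^2\rceil$. With $N\ge N_0(d)$ labels, the fitted head satisfies $\mathbb E\,\mathcal E(\hat f)\le\varepsilon$. The exhaustive version of Algorithm 1 has the same guarantee with $d=K$.*

The main theorem uses whole histories.

**Theorem 2.** *Let Assumption 1 hold with $T\ge2$, and put $\ell=\ln(KM_*/\varepsilon)$. Suppose that $H\ge\exp(CM^2K\ell^2)$ and*
$$n\ \ge\ CM_*^8\,\ell^6\;\frac{K^{T/(T-1)}H}{\varepsilon^4}.$$
*Then Algorithm 2 returns an embedding of dimension at most $K$. With $N\ge N_0(K)$ labels, the fitted head satisfies $\mathbb E\,\mathcal E(\hat f)\le\varepsilon$.*

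**Theorem 3.** *Let $K\ge3$, $S\ge K$, $B\ge1$ and $H\ge2TK$. There is $c_T>0$, depending only on $T$, with the following property. If $T\ge2$, then for every learner some model satisfying Assumption 1 gives*
$$\mathbb E\,\mathcal E(\hat f)\ \ge\ c_T\min\left\{1,\ \Big(\frac{K^{T/(T-1)}H}{n}\Big)^{1/4},\ \Big(\frac{KH}{N}\Big)^{1/2}\right\}.$$
*If $T=1$, the lower bound is $c_1\min\{1,\sqrt{H/N}\}$ for every $n$.*

Let $\alpha^*$ be the critical number of logs per item. Precisely, it is the infimum of all $\alpha$ such that $\alpha H$ logs and a number of labels independent of $H$ give expected excess risk at most $\varepsilon$, for all large $H$ and all models with $S=K^p$. The three theorems give the following.

**Corollary 1.** *Fix $T\ge2$, $p$ and $B$. There are $c',C'>0$ such that, for all $K\ge3$ and $\varepsilon<c_T$,*
$$c'\,\frac{K^{T/(T-1)}}{\varepsilon^4}\ \le\ \alpha^*\ \le\ C'\,\frac{K^{T/(T-1)}}{\varepsilon^4}\log^6\frac K\varepsilon .$$
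*For $T=2$ the logarithm can be omitted.*

One-hot embeddings need no logs and $N_0(H)$ labels (Appendix B). For fixed $M$ and $S\le H$, this is $O(KH/\varepsilon^2)$. Hence **below the lower threshold, logs save at most a constant factor of labels in the worst case. Above the upper threshold, they remove $H$ from the label complexity.**

### 3.4 Prototype and Discussion

The following prototype explains the exponent. An interest consists of a sign and $T-1$ attributes, each with about $K^{1/(T-1)}$ values. The label is the sign. A click either shows one attribute or carries a weak bias of size $\varepsilon$. The direction of the bias depends on the sign, the attributes and the item, so there are about $KH$ directions to learn.

For prediction, $T-1$ clicks can reveal all the attributes while the last click supplies the bias. In a log the sign is unknown, so two clicks must be spent on observing a correlation of size $\varepsilon^2$. One attribute then stays hidden, which dilutes the information by a factor $K^{1/(T-1)}$. The total cost is $KH\cdot K^{1/(T-1)}/\varepsilon^4$.

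Two lemmas show that no model is much worse than this prototype. Lemma 1 bounds the value of the one missing click, for arbitrary item distributions. That bound cannot be applied directly, because the other clicks may be informative only through item features that are themselves unknown. Lemma 2 removes this circularity. It shows that each fresh batch of logs halves the number of unknown bits per item that a good predictor needs.

## 4 Method

Both algorithms use a smoothed item frequency. From each of $n$ logs, take the first two clicks $(x,x')$ of a uniformly random period. Let $n_u$ count the pairs with $x=u$, and put
$$\nu(u)=\frac{n_u+1}{n+H},\qquad \operatorname{tr}_\nu X=\sum_u\frac{X_{uu}}{\nu(u)}.\tag{1}$$

### 4.1 Graph Embedding and Prediction Head

The interest graph $Z\in\mathbb R^{H\times H}$ is the symmetrized empirical distribution of the pairs $(x,x')$.

**Algorithm 1 (graph embedding).**

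1. Minimize $\operatorname{tr}D+\frac1d\operatorname{tr}_\nu X$ over $X\succeq0$ and diagonal $D\succeq0$, subject to $Z\preceq X+D$.
2. With $W=\operatorname{diag}(\nu)$, let $U$ hold the top $\min(d,H)$ eigenvectors of $W^{-1/2}XW^{-1/2}$.
3. Return the rows $e(u)$ of $W^{1/2}U$. Denote the column space of this matrix by $V$.

The *exhaustive version* instead takes the subspace $V$ of dimension $\min(K,H)$ that minimizes $\max\{h^\top Zh:h\perp V,\ \|h\|_\infty\le1\}$. It returns the rows of a basis matrix of $V$.

The head is a sum-of-products network $f=\mathbf 1\{G>0\}$, where
$$G(x)=\sum_{s=1}^S\sum_{z=1}^K w_{s,z}\,\langle\theta_z,e(x_0)\rangle\prod_{t=1}^M\langle\theta_{z^s(t)},e(x_t)\rangle.\tag{2}$$
The sequences $z^s\in[K]^p$, the weights $w_{s,z}$ and the vectors $\theta_z$ are chosen by empirical risk minimization.

### 4.2 Cluster Refinement

A *clustering* $\varphi$ is a map on $[H]$, and its level sets are the clusters. For a law $Q$ on histories, let $Q^\varphi$ be the law obtained by redrawing every item independently from $\nu$ conditioned on its cluster.

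A *$k$-bit probe* $\psi$ assigns to each position $t$ a randomized map $\psi_t$ from items to a set of at most $2^k$ values. Different positions use independent randomness. Let $Q[\varphi,\psi]$ be the law of $(\varphi(x_t),\psi_t(x_t))_{t=1}^M$, and define
$$D_{\varphi,k}(Q,Q')=\sup_{k\text{-bit }\psi}\operatorname{Hel}\big(Q[\varphi,\psi],Q'[\varphi,\psi]\big),\qquad \operatorname{Hel}^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2 .$$
Since $\operatorname{Hel}^2$ is jointly convex, the supremum is attained at one of the $2^{kMH}$ deterministic probes.

**Algorithm 2 (cluster refinement).** Set
$$\alpha=\lceil CM_*^8\ell^5K^{T/(T-1)}\varepsilon^{-4}\rceil,\quad k_0=\lceil K\log_2(1+2K\alpha^3)\rceil,\quad k_r=\lfloor k_{r-1}/2\rfloor,\quad R=\lfloor\log_2k_0\rfloor+1 .$$
Take $R+2$ disjoint batches of $\alpha H$ logs each.

1. Compute $\nu$ from batch $0$. Let $\varphi_0$ have a single cluster.
2. For $r=1,\dots,R$, let $\hat P$ be the empirical law of batch $r$. Among the clusterings $\varphi'=(\varphi_{r-1},b)$ with $b:[H]\to\{0,1\}^{k_0}$, let $\varphi_r$ minimize $D_{\varphi_{r-1},(M+2)k_{r-1}}(\hat P,\hat P^{\varphi'})$.
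3. Replace each item of the last batch by its $\varphi_R$-cluster, and run the exhaustive version of Algorithm 1. Give each item the embedding of its cluster.

The output is a one-hot assignment matrix times a matrix of central embeddings, as in the central part of the prototype in [1]. The clusters need not correspond to interests.

## 5 Conclusion

Under Assumption 1, with fixed $T\ge2$, fixed history length, small $\varepsilon$ and a large catalog, replacing labels by logs costs $K^{T/(T-1)}/\varepsilon^4$ logs per item, up to logarithms. A delay of two clicks makes the replacement possible, and each further click lowers the exponent of $K$.

Several questions remain. For $T\ge3$ we do not know whether this rate can be attained in polynomial time, or with $H$ only polynomial in $K$. We have not optimized the logarithms or the dependence on $M$. We also make no claim about the cost of fitting the head (2), beyond the fact that the size of this fitting problem does not depend on $H$.

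## A Preparation

We use four standard facts.

**Fact 1** (Grothendieck's inequality, see [6], with semidefinite duality). Let $\|E\|_{\infty\to1}=\max_{g,h\in[-1,1]^H}g^\top Eh$. For every symmetric $E$ there is a diagonal $D\succeq0$ with $E\preceq D$ and $\operatorname{tr}D\le2\|E\|_{\infty\to1}$.

**Fact 2** (Warren's bound, see [15]; and [16]). A family of $v\ge J$ polynomials of degree at most $g$ in $J$ real variables takes at most $(8egv/J)^J$ sign patterns. Empirical risk minimization over a class of VC dimension $v$ has expected risk within $C\sqrt{v/N}$ of the best in the class.

**Fact 3** (method of types [17]). The empirical law $\hat Q$ of $n$ draws from a law $Q$ on $a$ points satisfies $\Pr(\mathrm{KL}(\hat Q\|Q)>u)\le(n+1)^ae^{-nu}$.

**Fact 4** (see [18]). We have $\operatorname{Hel}^2\le\min(\mathrm{KL},2\,\mathrm{TV})$. If $Q\le vQ'$ pointwise, then $\mathrm{KL}(Q\|Q')\le(2+\ln v)\operatorname{Hel}^2(Q,Q')$.

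We also need one estimate for $\nu$. Put
$$A=\mathbb EZ=\sum_z\pi_z\mu_z\mu_z^\top,\qquad \bar\mu=\sum_z\pi_z\mu_z .$$
The count $n_u$ is binomial, so $\bar\mu(u)\,\mathbb E[1/(n_u+1)]\le1/(n+1)$. For $n\ge H$ this gives $\mathbb E[\bar\mu(u)/\nu(u)]\le2$. Since $\pi_z\mu_z\le\bar\mu$,
$$\mathbb E\operatorname{tr}_\nu A\le\sum_z\sum_u\mu_z(u)\,\mathbb E\frac{\bar\mu(u)}{\nu(u)}\le2K.\tag{3}$$

## B Upper Bound Based on Pairs of Clicks

**Proof of Theorem 1.** Define
$$\Delta=\max\{h^\top Ah:\ h\perp V,\ \|h\|_\infty\le1\},\qquad \xi=\|Z-A\|_{\infty\to1}.$$

*Step 1: the subspace.* For sign vectors $g$ and $h$, the number $g^\top Zh$ is an average of $n$ independent variables in $[-1,1]$. The subgaussian maximal inequality over the $4^H$ pairs gives $\mathbb E\xi\le2\sqrt{H/n}$.

By Fact 1, the program has a feasible point with $X=A$ and $\operatorname{tr}D\le2\xi$. Let $(X,D)$ now be the optimum, and let $h\perp V$ with $\|h\|_\infty\le1$. The vector $W^{1/2}h$ has Euclidean norm at most one and is orthogonal to the columns of $U$. Hence $h^\top Xh\le\operatorname{tr}_\nu X/d$, and
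$$h^\top Ah\le\xi+h^\top Zh\le\xi+\operatorname{tr}D+\tfrac1d\operatorname{tr}_\nu X\le3\xi+\tfrac1d\operatorname{tr}_\nu A .$$
By (3), $\mathbb E\Delta\le6\sqrt{H/n}+2K/d$. Solving the program to additive accuracy $1/n$ changes only the constant $6$.

For the exhaustive version, any subspace containing all the $\mu_z$ has objective at most $\xi$, so $\Delta\le2\xi$. In both versions,
$$\mathbb E\Delta\le\frac{\varepsilon^2}{16KM_*^2}.\tag{4}$$

*Step 2: approximation.* By duality, the $\ell_1$ distance from $\mu_z$ to $V$ is
$$\delta_z=\max\{\langle\mu_z,h\rangle:\ h\perp V,\ \|h\|_\infty\le1\}.$$
Thus $\pi_z\delta_z^2\le\Delta$ for each $z$. Take a nearest point of $V$, and rescale it to $\ell_1$ norm one if its norm is larger. This gives $v_z\in V$ with $\|v_z\|_1\le1$ and $\|\mu_z-v_z\|_1\le2\delta_z$.

Let $F(x)=\Pr(x,y=1)-\Pr(x,y=0)$. For every predictor,
$$\mathcal E(f)=\sum_x|F(x)|\,\big|f(x)-\mathbf 1\{F(x)>0\}\big|.\tag{5}$$
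By Assumption 1, $F=\mathbb E[(2y-1)\bigotimes_{t=0}^M\mu_{z(t)}]$. Replacing each $\mu_z$ by $v_z$ gives a function $G$ of the form (2). By (5), telescoping and Cauchy–Schwarz,
$$\mathcal E(\mathbf 1\{G>0\})\le\|F-G\|_1\le2M\sum_z\pi_z\delta_z+2\sum_z\rho_z\delta_z\le2M_*\sqrt{K\Delta}.$$
By (4), this has expectation at most $\varepsilon/2$.

*Step 3: estimation.* There are at most $K^{pS}$ choices of sequences in (2). For each choice, $G(x)$ is a polynomial of degree $M+2$ in at most $J=K(S+d)$ parameters. If $v\ge J$ points are shattered, Fact 2 gives
$$2^v\le K^{pS}\big(8e(M+2)v/J\big)^J .$$
So the VC dimension is $O(J\log(M+2)+pS\log K)$. The labeled samples are independent of the embedding, so $N_0(d)$ of them add at most $\varepsilon/2$ to the expected excess risk. ∎

Steps 2 and 3 with $V=\mathbb R^H$ show that $N_0(H)$ labels suffice with no logs.

## C Upper Bound Based on Whole Histories

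### C.1 The Value of One More Click

The first step of the next proof is a pointwise analogue of Han's inequality (see [17]).

**Lemma 1.** *Let $z\in[K]$, $o$ and $w_1,\dots,w_m$ be finite random variables, with $m\ge1$. Suppose that, given $z$, the $w_t$ are i.i.d. and independent of $o$. Let $q$ be the posterior of $z$ given $(o,w_1,\dots,w_m)$, and let $q'$ be its posterior given $(o,w_1,\dots,w_{m-1})$. If $\mathcal U\subset\mathbb R^K$ satisfies $\mathbb E(\sum_zq'_zu_z^2)^2\le\gamma$ for every $u\in\mathcal U$, then*
$$\mathbb E\sup_{u\in\mathcal U}\sum_zq_z|u_z|\ \le\ \sqrt2\,\big(K^{1+1/m}\gamma\big)^{1/4}.$$

**Proof.** Let $q^0$ be the posterior given $o$, and let $q^{-t}$ be the posterior given $o$ and all the $w$'s except $w_t$. Define $\tau>0$ by
$$\tau^m=\prod_{t=1}^m\frac{\Pr(w_t\mid o,w_{<t})}{\Pr(w_t\mid o,w_{-t})}.$$
Each factor has expectation at most one, as is seen by conditioning on $(o,w_{-t})$. By AM–GM, $\mathbb E\tau\le1$.

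When $q_z>0$, Bayes' rule gives
$$\frac{q_z}{q_z^{-t}}=\frac{\Pr(w_t\mid z)}{\Pr(w_t\mid o,w_{-t})},\qquad \frac{q_z}{q^0_z}=\prod_t\frac{\Pr(w_t\mid z)}{\Pr(w_t\mid o,w_{<t})}.$$
Hence $\prod_t(q_z/q_z^{-t})=\tau^mq_z/q^0_z\le\tau^m/q^0_z$.

Put $\omega_z=\min(1,Kq^0_z)$ and $a_z=\omega_zq_z$. Since $\omega_z\le(Kq_z^0)^{1/m}$, AM–GM gives, for every $z$,
$$a_z\le K^{1/m}\,\tau\cdot\frac1m\sum_tq_z^{-t}.\tag{6}$$

Fix $u\in\mathcal U$, and let $\lambda_z=u_z^2$. Put $\Sigma=\mathbb E[aa^\top/\tau]$. Bound one factor $a$ by (6), and the other by $a\le q$:
$$\lambda^\top\Sigma\lambda\le\frac{K^{1/m}}m\sum_t\mathbb E\big[\langle\lambda,q^{-t}\rangle\langle\lambda,q\rangle\big]=\frac{K^{1/m}}m\sum_t\mathbb E\langle\lambda,q^{-t}\rangle^2\le K^{1/m}\gamma .$$
The equality is the tower property. The last step holds because each $q^{-t}$ has the same law as $q'$.

Let $\kappa=a^\top\Sigma^+a/\tau$, where $\Sigma^+$ is the pseudoinverse. Then $\mathbb E\kappa=\operatorname{rank}\Sigma\le K$. Almost surely $a$ lies in the range of $\Sigma$. So, simultaneously for all $u\in\mathcal U$,
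$$\langle\lambda,a\rangle^2\le\tau\kappa\,\lambda^\top\Sigma\lambda\le\tau\kappa K^{1/m}\gamma .$$

Finally, put $\Omega=\sum_{z:q_z>0}q_z/\omega_z$. Conditioning on $o$ gives $\mathbb E\Omega\le\mathbb E\sum_z\max(q_z^0,1/K)\le2$. By Cauchy–Schwarz,
$$\sum_zq_z|u_z|\le\Omega^{1/2}\langle\lambda,a\rangle^{1/2}\le\Omega^{1/2}\tau^{1/4}\kappa^{1/4}(K^{1/m}\gamma)^{1/4}.$$
The right side does not depend on $u$. Hölder's inequality with exponents $(2,4,4)$ finishes the proof. ∎

### C.2 Halving the Unknown Bits

Say that a predictor has *$k$ extra bits over $\varphi$* if
$$f(x)=\mathbb E_\psi\,g\big((\varphi(x_t),\psi_t(x_t))_{t=0}^M\big)$$
for some $[0,1]$-valued $g$ and some $k$-bit probe $\psi$, which now includes the target position. A predictor with no extra bits depends only on the clusters.

The next proof uses an entropy increment, as in regularity arguments [19]. Its refinements serve only the analysis, and the algorithm never computes them.

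**Lemma 2.** *Consider a model satisfying Assumption 1 with $T\ge2$, with log law $Q$ and risk $L_Q$. Let $\varphi'$ refine $\varphi$, and let $k\ge1$ and $\beta>0$. Suppose that every $(M+2)k$-bit probe satisfies*
$$\mathrm{KL}\big(Q[\varphi,\psi]\,\big\|\,Q^{\varphi'}[\varphi,\psi]\big)\le\beta(M+2)k.\tag{7}$$
*Put $\gamma=4p(M+2)\beta$. For every $f$ with $k$ extra bits over $\varphi$, there is an $f'$ with $\lfloor k/2\rfloor$ extra bits over $\varphi'$ such that*
$$L_Q(f')\le L_Q(f)+\sqrt2\,M_*\big(K^{T/(T-1)}\gamma\big)^{1/4}.$$

**Proof.** We treat the positions $t=0,\dots,M$ in turn. At position $t$ we construct a clustering $\chi$ that consists of $\varphi'$ and at most $\lfloor k/2\rfloor$ further bits. We then replace $\psi_t$ by the map that first redraws the item from $\nu$ within its $\chi$-cluster and then applies $\psi_t$.

The new map still has at most $2^k$ values, and the redraw preserves $\varphi$. After all positions are treated, the predictor depends on each item only through the clustering $\chi$ built for its position. It therefore has $\lfloor k/2\rfloor$ extra bits over $\varphi'$. It remains to construct $\chi$ and to bound the cost of one replacement.

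*Step 1: construction.* Apply all the current maps to every item, independently across positions $s$:
$$w_s=\big(\varphi(x_s),\psi_0(x_s),\dots,\psi_M(x_s)\big).$$
This uses $(M+1)k$ bits beyond $\varphi$. Within a period, the $w_s$ are i.i.d. given the interests.

Let $c_i$ consist of the $w_s$ at all history positions except the last two of period $i$. For $h\in[-1,1]^H$, put
$$\Gamma_i(h)=\mathbb E\Big(\mathbb E\big[\langle\mu_{z_i},h\rangle^2\mid c_i\big]\Big)^2 .$$
For a clustering $\chi$, put
$$\mathcal H_\chi=\big\{\tfrac12(b-\mathbb E_\nu[b\mid\chi]):\ b\in\{\pm1\}^H\big\}\subset[-1,1]^H .$$
Start from $\chi=\varphi'$. As long as some period $i$ and some $h\in\mathcal H_\chi$ have $\Gamma_i(h)>\gamma$, append the corresponding bit $b$ to $\chi$.

*Step 2: at most $\lfloor k/2\rfloor$ bits are appended.* Suppose that $J=\lfloor k/2\rfloor+1\le k$ steps occur, with bits $b_1,\dots,b_J$ and functions $h_1,\dots,h_J$. Some period $i$ is used in at least $J/p$ of these steps.

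Given an item $u$, draw independent signs $\zeta_j(u)$ with means $h_j(u)$. Adding these signs to $w_s$ gives a probe of at most $(M+2)k$ bits. Let $x,x'$ be the last two items of period $i$, and put $Y_j=\zeta_j(x)\zeta_j(x')$.

Under $Q^{\varphi'}$, condition on the $\varphi'$-clusters of all items. Then $x$ is independent of the other items and follows $\nu$ within its cluster. The signs $\zeta_1(x),\dots,\zeta_{j-1}(x)$ depend on $x$ only through $(\varphi',b_1,\dots,b_{j-1})$, and $h_j$ has conditional mean zero given that clustering. So the $\zeta_j(x)$ are independent uniform signs. It follows that $Y=(Y_j)$ is uniform and independent of $c_i$.

Under $Q$, we have $\mathbb E[Y_j\mid c_i]=\mathbb E[\langle\mu_{z_i},h_j\rangle^2\mid c_i]$. By data processing and the chain rule, the left side of (7) is at least
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y\mid c_i)\,\|\,\text{uniform}\big).$$
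By subadditivity of entropy and Pinsker's inequality, this is at least
$$\frac12\sum_{j=1}^J\Gamma_i(h_j)>\frac{J\gamma}{2p}>\frac{k\gamma}{4p}=\beta(M+2)k,$$
which contradicts (7). So the construction stops in time. At that point $\Gamma_i(h)\le\gamma$ for all $i$ and all $h\in\mathcal H_\chi$.

*Step 3: the cost of the replacement.* Let $c=(w_s)_{s\ne t}$, and let $q$ be the posterior of $z(t)$ given $c$. Given $c$, and after averaging over the randomness of $\psi_t$, the prediction is a function $f_c\in[0,1]^H$ of $x_t$. The replacement turns it into $\mathbb E_\nu[f_c\mid\chi]$.

We have $L_Q(f)=\mathbb Ey-\mathbb E[(2y-1)f]$. Also, $x_t$ is independent of $(y,c)$ given $z(t)$. So the risk changes by at most
$$\mathbb E\sum_zq_z\big|\langle\mu_z,f_c-\mathbb E_\nu[f_c\mid\chi]\rangle\big|\ \le\ \mathbb E\max_{h\in\mathcal H_\chi}\sum_zq_z|\langle\mu_z,h\rangle|.\tag{8}$$
The inequality holds because the sum is convex in $f_c$, so it is largest at a vertex $f_c=(1+b)/2$.

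Suppose first that $t$ lies in period $i$. The target is independent of the history and its interests, so it does not affect $q$. Apply Lemma 1 with $m=T-1$, taking the $w$'s at the other positions of period $i$, and letting $o$ collect those of the other periods. Take $\mathcal U=\{(\langle\mu_z,h\rangle)_z:h\in\mathcal H_\chi\}$. The hypothesis of Lemma 1 is exactly $\Gamma_i(h)\le\gamma$. So (8) is at most $\sqrt2(K^{T/(T-1)}\gamma)^{1/4}$.

If $t=0$, then $q=\rho\le B\pi$. By Jensen's inequality,
$$\sum_z\pi_z\langle\mu_z,h\rangle^2\le\frac1p\sum_i\Gamma_i(h)^{1/2}\le\gamma^{1/2}.$$
So (8) is at most $\sqrt B\,\gamma^{1/4}$. Summing over the positions proves the lemma. ∎

### C.3 Proof of Theorem 2

We have $\ln\alpha=O(\ell)$, $k_0=O(K\ell)$ and $R=O(\ell)$. So the $(R+2)\alpha H$ logs are available. The assumption on $H$ ensures that
$$2^{(R+M+2)k_0M}\ln(\alpha H+1)\le H,\qquad Re^{-H}\le1/\alpha,\qquad K^22^{Rk_0}\le H.\tag{9}$$
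Let $P$ be the true law of a log.

*Step 1: a rounded model.* By (3) and Markov's inequality, $\operatorname{tr}_\nu A\le2K\alpha$ with probability at least $1-1/\alpha$. Assume this event. With $\Lambda=2K\alpha^2$,
$$\sum_z\pi_z\,\mu_z\{u:\mu_z(u)>\Lambda\nu(u)\}\le\frac{\operatorname{tr}_\nu A}{\Lambda}\le\frac1\alpha .$$
Let $m_z\le\mu_z$ be the measure whose density with respect to $\nu$ is $\min(\mu_z/\nu,\Lambda)$, rounded down to a multiple of $1/\alpha$. Define the distribution
$$\mu_z^\circ=(1-\tfrac1\alpha)m_z+\big(1-(1-\tfrac1\alpha)\|m_z\|_1\big)\nu .$$
Truncating, rounding and mixing each cost at most $1/\alpha$ on average, so $\sum_z\pi_z\mathrm{TV}(\mu_z,\mu_z^\circ)\le3/\alpha$. The densities $\mu_z^\circ/\nu$ lie in $[1/\alpha,\Lambda+1]$. They are all constant on the clusters of one clustering $\varphi^\circ$, which has at most $(1+2K\alpha^3)^K\le2^{k_0}$ clusters.

The *rounded model* replaces $\mu_z$ by $\mu^\circ_z$ and keeps the law of the interests and the label. Write $P^\circ$ for its log law and $L^\circ$ for its risk. Coupling the items one at a time gives
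$$\operatorname{Hel}^2(P,P^\circ)\le\frac{6M}\alpha,\qquad \sup_f|L(f)-L^\circ(f)|\le\frac{3(M+B)}\alpha.\tag{10}$$
Redrawing preserves $\nu^{\otimes M}$. The density bounds therefore give, for every clustering $\varphi'$,
$$P^\circ\le(3K\alpha^3)^M(P^\circ)^{\varphi'}.\tag{11}$$

*Step 2: one round.* Condition on the batches before round $r$. Put $k=(M+2)k_{r-1}$ and $D=D_{\varphi_{r-1},k}$.

Apply Fact 3 with $u=2kM/\alpha$ to each of the $2^{kMH}$ deterministic probes. By (9), the total failure probability is at most
$$\exp(kMH\ln2+H-2kMH)\le e^{-H}.$$
Outside this event, Fact 4 and (10) give
$$D(\hat P,P^\circ)\le\sqrt{2kM/\alpha}+\sqrt{6M/\alpha}\le\delta:=4\sqrt{kM/\alpha}.$$

If $\varphi'$ refines $\varphi_{r-1}$, then redrawing within $\varphi'$-clusters preserves $\varphi_{r-1}$. A redraw followed by a probe is again a probe. Hence $D(Q^{\varphi'},Q'^{\varphi'})\le D(Q,Q')$ for all laws $Q,Q'$.

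The candidate $\varphi^*=(\varphi_{r-1},\varphi^\circ)$ satisfies $(P^\circ)^{\varphi^*}=P^\circ$. So its objective is at most $2\delta$, and the same holds for the minimizer $\varphi_r$. By the triangle inequality,
$$D\big(P^\circ,(P^\circ)^{\varphi_r}\big)\le\delta+2\delta+\delta=4\delta .$$
The bound (11) is preserved when a probe is applied to both laws. By Fact 4, the rounded model therefore satisfies (7) for $(\varphi_{r-1},\varphi_r,k_{r-1})$, with
$$\beta=\frac{256M\big(2+M\ln(3K\alpha^3)\big)}{\alpha}.$$

*Step 3: all rounds.* The Bayes predictor of the rounded model depends only on the values $\varphi^\circ(x_t)$. It thus has $k_0$ extra bits over $\varphi_0$.

Apply Lemma 2 to the rounded model once per round, with $\gamma=4p(M+2)\beta=O(M^4\ln(K\alpha)/\alpha)$. Since $k_R=0$, we reach a predictor $f$ that depends only on the $\varphi_R$-clusters. By (10),
$$\mathcal E(f)\le\sqrt2\,RM_*\big(K^{T/(T-1)}\gamma\big)^{1/4}+\frac{6(M+B)}\alpha .$$
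All the events used hold together with probability at least $1-2/\alpha$. By the choice of $\alpha$, the best predictor on the $\varphi_R$-clusters has expected excess risk at most $\varepsilon/2$.

*Step 4: the head.* Given $\varphi_R$, replace every item by its cluster. The last batch and the labeled samples then satisfy Assumption 1 on at most $2^{Rk_0}$ items. By (9) and the choice of $\alpha$, the last batch is large enough for Theorem 1 with accuracy $\varepsilon/2$. Its exhaustive version, with $d=K$, adds at most $\varepsilon/2$ to the expected excess risk. ∎

## D Lower Bound

**Proof of Theorem 3.** We apply Assouad's method to the prototype of Section 3.4.

*Step 1: the models.* Put $m=T-1$. Let $k=\lfloor((K-1)/2)^{1/m}\rfloor$ if $T\ge2$, and let $k=1$ if $T=1$.

There are $2k^m$ interests $(j,s)$, with $j\in[k]^m$ and $s=\pm1$, and one dummy interest. There are three kinds of items:

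- one dummy item, which is the only item that the dummy interest emits;
- the *tags* $(l,v)\in[m]\times[k]$;
- the *ordinary items* $(i,b)\in[H']\times\{\pm1\}$, where $H'=\lfloor(H-mk-1)/2\rfloor\ge H/4$.

Fix $0<a\le1/(2T)$, and index the models by $\sigma\in\{\pm1\}^{[k]^m\times[H']}$. To emit an item, interest $(j,s)$ draws $l$ uniformly from $[T]$. If $l\le m$, it emits the tag $(l,j_l)$. Otherwise it emits $(i,b)$, with $i$ uniform and
$$\Pr(b\mid i)=\tfrac12(1+as\sigma_{j,i}b).$$

The first period has a uniform interest $(j,s)$, and $y=\mathbf 1\{s=1\}$. All other periods have the dummy interest. The target interest has law $\rho=\pi$. Assumption 1 holds, and the law of the target item does not depend on $\sigma$.

*Step 2: prediction reveals $\sigma$.* Consider an input whose first period is $(1,j_1),\dots,(m,j_m),(i,b)$ and whose other periods contain the dummy item. For this input,
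$$F(x)=\frac{T^{-T}}{k^mH'}\cdot\frac{a\,\sigma_{j,i}\,b}{2}\cdot\Pr(x_0).$$
Define $\hat\sigma_{j,i}$ as follows. Draw $b$ uniformly and draw $x_0$ from its law. Output $b$ with probability $\hat f(x)$, and output $-b$ otherwise. By (5),
$$\mathbb E\,\mathcal E(\hat f)\ge aT^{-T}\cdot\frac1{k^mH'}\sum_{j,i}\Pr(\hat\sigma_{j,i}\ne\sigma_{j,i}).\tag{12}$$

*Step 3: information in a log.* Compare two models that differ only in $\sigma_{j,i}$. Condition on everything in the log except the bits $b$ of its ordinary items. This part of the log has the same law for every $\sigma$.

Suppose that there are $r$ ordinary items, with indices $i_1,\dots,i_r$. Let $\mathcal J\subset[k]^m$ be the set of attribute vectors consistent with the tags. Relative to the uniform law, the bits have density
$$\frac1{|\mathcal J|}\sum_{j'\in\mathcal J}\ \frac12\sum_{s=\pm1}\prod_{u=1}^r(1+as\sigma_{j',i_u}b_u)\ \ge\ (1-a)^T\ \ge\ \frac12 .$$
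If $r\le1$, this density equals one. In particular, logs carry no information when $T=1$.

If $r\ge2$, there are at most $m-1$ tags, so $|\mathcal J|\ge k$. Averaging over $s$ removes the terms of odd degree. Each inner average is therefore within $\cosh(aT)-1\le a^2T^2$ of one. So flipping $\sigma_{j,i}$ changes the density by at most $2a^2T^2/|\mathcal J|$. It changes the density only if $j\in\mathcal J$ and $i\in\{i_1,\dots,i_r\}$.

Given the values $l$ at all positions, $|\mathcal J|$ is determined and these two events are independent. Their probabilities are $|\mathcal J|/k^m$ and at most $T/H'$. Bounding KL divergence by $\chi^2$ divergence, we get
$$\mathrm{KL}_{\rm log}\le\mathbb E\left[\mathbf 1\{r\ge2\}\,\frac{8a^4T^4}{|\mathcal J|^2}\cdot\frac{|\mathcal J|}{k^m}\cdot\frac T{H'}\right]\le\frac{8T^5a^4}{k^TH'} .$$

*Step 4: information in a labeled sample.* Reveal all the interests, which can only increase the divergence. Only the target and the $T$ items of the first period matter. Each of them is an ordinary item with index $i$, emitted by $(j,\pm1)$, with probability at most $1/(Tk^mH')$. In that case its bit contributes at most $4a^2/(1-a^2)\le16a^2/3$. Hence
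$$\mathrm{KL}_{\rm labeled}\le\frac{11a^2}{k^mH'} .$$

*Step 5: conclusion.* Choose
$$a=\min\left\{\frac1{2T},\ \Big(\frac{k^TH'}{32T^5n}\Big)^{1/4},\ \Big(\frac{k^mH'}{44N}\Big)^{1/2}\right\},$$
omitting the middle term when $T=1$. The full data then have KL divergence at most $1/2$ between neighboring models. By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniformly random $\sigma$, each $\hat\sigma_{j,i}$ is therefore wrong with probability at least $1/4$. By (12), some $\sigma$ has $\mathbb E\,\mathcal E(\hat f)\ge aT^{-T}/4$.

Since $H'\ge H/4$, this proves the case $T=1$. For $T\ge2$ we also have $k\ge\frac12(K/3)^{1/(T-1)}$, which gives the stated bound. ∎
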